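# Classification of the spectra of iterated lies in multi-agent KD45

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a formula is announced repeatedly, its truth values at a state form an infinite binary sequence. We call the set of all such sequences the *spectrum* of the formula, and the part beginning with 0 its *lie spectrum*. The notion of σ-validity, introduced by Ågotnes, van Ditmarsch, and Wang and classified by Yamada, records only common prefixes of these sequences. We determine exactly which sets are lie spectra in KD45 with at least two agents. A nonempty set of sequences beginning with 0 is a lie spectrum iff it contains $0^\omega$ or $01^\omega$ and is *feasible*. Feasible means that the set is closed and that every prefix can be completed to a member that is constant after linearly many steps. The completions must come from a language accepted by a linear bounded automaton against an opponent who moves its head linearly many times. Feasibility also characterizes the full KD45 spectra among sets containing all $1^n0^\omega$ or all $1^n01^\omega$. For closed sets in which every prefix may be continued by $0^\omega$, we also classify lie spectra in S5, spectra containing $1^\omega$ in K45, and lie spectra with common knowledge in KD45 and S5. With common knowledge, the automata are replaced by deterministic time $2^{O(n)}$.

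## 1 Introduction

Announcing a formula can change its truth value. The Moore sentence $p\land\lnot\Box p$ is false once it has been announced, whereas $p\lor\Box p$ becomes true even if it was a lie. In believed public announcement logic (Gerbrandy & Groeneveld, 1997), an announcement removes arrows and keeps all states. One can therefore announce a formula forever and record its truth values at a fixed state. We call the resulting sequence a *pattern*.

Ågotnes, van Ditmarsch, and Wang (2018) asked which patterns can occur and which can be enforced. They showed that all binary sequences occur (Propositions 7 and 8). They called a formula *σ-valid* if each of its patterns that starts with the first digit of σ follows all of σ. Yamada (2026a) refuted their conjectured classification of σ-validity and found the correct ones for K45, KD45, and S5. Very few sequences can be non-trivially enforced: those beginning with 0 are just $0^\omega$, $01^\omega$, and their prefixes. Later work studies limits of patterns (Yamada, 2026b) and realizes arbitrary individual sequences by knowledge and belief (Yamada, 2026c).

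So a formula can allow everything, and it can prescribe almost nothing outright. Both results are extreme cases of one question:

> Which sets of sequences are the set of all patterns of a formula?

For example, is there a true lie whose possible lifetimes are exactly the primes? Is there one that, after being true $n$ times, must be false exactly $5n$ times and then true forever? What if $5n$ is replaced by $n^2$?

We answer the question completely for patterns beginning with 0 in KD45 with at least two agents (Theorem 2). There the three examples have the answers yes, yes, and no. We also classify the full sets of patterns in KD45, provided they contain all $1^n0^\omega$ or all $1^n01^\omega$. For closed sets in which every prefix may be continued by $0^\omega$, we obtain classifications in S5, in K45, and with common knowledge (Theorem 3). Adding common knowledge was proposed by Yamada (2026a). As with spectra of first-order sentences (Jones & Selman, 1974), the answers are given by complexity classes.

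Iterated relativization is known to encode undecidable problems (Dawar, Grädel, & Kreutzer, 2004; Miller & Moss, 2005). Such encodings concern the existence of one suitable model. Here we must also control the pattern at every state of every unsuitable model. Our main device runs two copies of one process at different speeds. The fast copy predicts the slow one, so the formula can check its own future truth values before it takes them.

Section 2 fixes notation. Section 3 states the classification and derives it from the recognition, settling, and existence lemmas of Section 4. Section 5 discusses consequences and the remaining cases.

## 2 Basic definitions

Throughout, $G$ is a finite set of agents containing two distinct agents $a,b$.

**Definition 1.** The language $\mathcal L$ is given by
$$\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\qquad(p\in\mathbf{Prop},\ i\in G),$$
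where $\mathbf{Prop}$ is countably infinite. The language $\mathcal L_C$ also has formulas $C\varphi$. A model is a triple $M=(W,\{R_i\}_{i\in G},V)$, and truth is defined as usual. In particular, $C\varphi$ holds at $w$ iff $\varphi$ holds at the end of every nonempty path from $w$.

The relations are transitive and Euclidean in K45, also serial in KD45, and equivalence relations in S5.

**Definition 2.** The model $M|\varphi$ is obtained from $M$ by deleting all arrows whose targets falsify $\varphi$. With $\varphi$ fixed, put $M_0=M$ and $M_{t+1}=M_t|\varphi$. Truth *at time $t$* means truth in $M_t$. A state is *live* at time $t$ if it satisfies $\varphi$ at all earlier times.

Thus $M_t$ keeps exactly the arrows whose targets are live at $t$. A formula is *$i$-local* if it is a Boolean combination of formulas $\Box_i\psi$.

**Lemma 1.**

1. K45 is closed under announcements. If $wR_iv$ in a K45 model, then $R_i(w)=R_i(v)$. Hence $vR_iv$, and $w,v$ agree on $i$-local formulas.
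2. If $\varphi\in\mathcal L$ has modal depth at most $d$, its truth at time $t$ is expressed in $M$ by an $\mathcal L$-formula of depth at most $d(t+1)$.

*Proof.* Part (1) is immediate from the frame conditions. For (2), $\Box_i\psi$ holds after the announcement iff $\Box_i(\varphi\to\psi')$ holds before it, where $\psi'$ expresses that $\psi$ holds afterwards. This translation adds at most $d$ to the depth. ∎

Positions in words are numbered from 0, and $x|n$ is the prefix of $x$ of length $n$. For $X\subseteq\{0,1\}^\omega$, let $\operatorname{Pref}(X)$ be the set of nonempty finite prefixes of its members. The set $X$ is *closed* if it contains every sequence all of whose nonempty prefixes lie in $\operatorname{Pref}(X)$. It is *shift-invariant* if deleting the first digit of a member gives a member.

## 3 Classification of spectra

**Definition 3.** The *pattern* of $\varphi$ at $M,w$ is the sequence $x\in\{0,1\}^\omega$ with $x(t)=1$ iff $M_t,w\models\varphi$. Given a class of initial models, the *spectrum* $\operatorname{Spec}(\varphi)$ is the set of patterns at all its pointed models. The *lie spectrum* $\operatorname{Lie}(\varphi)$ consists of those that begin with 0.

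A formula is σ-satisfiable iff some member of its spectrum begins with σ. It is a *true lie* iff every member of its lie spectrum begins with $01$.

**Definition 4.** A *challenge automaton* is a nondeterministic linear bounded automaton with designated challenge states. In such a state, an opponent puts the head on any tape cell, and the automaton passes to a prescribed state. An input is accepted if the automaton can force acceptance.

The class $\mathsf{LC}$ consists of the languages accepted by challenge automata that make $O(n)$ challenges on every run on inputs of length $n$. As usual, $\mathsf E=\mathsf{DTIME}(2^{O(n)})$.

Extra tracks give any linear amount of space. Constantly many challenges let the opponent choose among $O(n)$ alternatives. The class $\mathsf{LC}$ contains $\mathsf{NSPACE}(n)$, the context-sensitive languages. It is contained in alternating linear space, which equals $\mathsf E$ (Chandra, Kozen, & Stockmeyer, 1981).

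For a nonempty word σ, let $\sigma^\infty$ be σ followed by infinitely many copies of its last digit.

**Definition 5.** Let $\mathcal C$ be $\mathsf{LC}$ or $\mathsf E$. A set $X\subseteq\{0,1\}^\omega$ is *$\mathcal C$-feasible* if it is closed and there are a language $D\in\mathcal C$ of nonempty words and an integer $\kappa\ge2$ such that:

- **(F1)** $\sigma^\infty\in X$ for every $\sigma\in D$;
- **(F2)** every word of length $n$ in $\operatorname{Pref}(X)$ is a prefix of a word of length $\kappa n$ in $D$.

*Feasible* means $\mathsf{LC}$-feasible. The set $X$ is *abortable* if $\sigma0^\omega\in X$ for all $\sigma\in\operatorname{Pref}(X)$.

**Example 1.** The set $\{01^\omega\}\cup\{01^n0^{5n}1^\omega:n\ge1\}$ is feasible. Take $\kappa=7$, and let $D$ consist of the words $01^m$ and $01^n0^{5n}1^m$ with $n,m\ge1$. With $n^2$ in place of $5n$ the set is not feasible, since the only continuation of $01^n0$ settles too late.

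**Example 2.** A closed abortable set $X$ with $\operatorname{Pref}(X)\in\mathcal C$ is $\mathcal C$-feasible. Take $\kappa=2$ and $D=\{\sigma0^{|\sigma|}:\sigma\in\operatorname{Pref}(X)\}$.

**Theorem 2 (Classification theorem).** In KD45 with $|G|\ge2$:

1. A nonempty set $X\subseteq0\{0,1\}^\omega$ is the lie spectrum of an $\mathcal L$-formula iff it is feasible and contains $0^\omega$ or $01^\omega$.
2. A set $X$ that includes $1^*0^\omega$ or $1^*01^\omega$ is the spectrum of an $\mathcal L$-formula iff it is feasible.

**Theorem 3 (Abortable sets).** Let $|G|\ge2$, and let $X$ be nonempty, closed, and abortable.

1. Suppose $X\subseteq0\{0,1\}^\omega$. In each of KD45 and S5, $X$ is the lie spectrum of an $\mathcal L$-formula iff $\operatorname{Pref}(X)\in\mathsf{LC}$. It is the lie spectrum of an $\mathcal L_C$-formula iff $\operatorname{Pref}(X)\in\mathsf E$.
2. Suppose $1^\omega\in X$. In K45, $X$ is the spectrum of an $\mathcal L$-formula iff it is shift-invariant and $\operatorname{Pref}(X)\in\mathsf{LC}$.

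**Remark 1.** Every KD45 spectrum of an $\mathcal L$-formula is feasible (Lemma 7). It remains feasible when $1^*0^\omega\cup\{1^\omega\}$ is added. So Theorem 2(2) determines all these spectra up to non-increasing sequences.

*Proof of Theorems 2 and 3.*

**Necessity.** For Theorem 2, use Lemmas 7 and 8. For Theorem 3, use Lemmas 5 and 6, keeping only the words that begin with 0 in part (1). Spectra in K45 are shift-invariant because K45 is closed under announcements.

**Sufficiency.** Theorem 2 follows from Lemma 12. So does Theorem 3(1), by Example 2 and because abortability gives $0^\omega\in X$. Theorem 3(2) follows from Lemma 13. ∎

## 4 Lemmas for the classification theorems

### 4.1 Recognition lemmas

We adapt tableaux and type elimination (Halpern & Moses, 1992) to a fixed formula and a growing number of announcements. For the complexity of public announcement logic when the formula is part of the input, see Lutz (2006).

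Fix $\varphi$. Let $\mathrm{Sub}$ be its set of subformulas, together with $\psi\land C\psi$ and all $\Box_i(\psi\land C\psi)$ for each subformula $C\psi$.

**Definition 6.** A *history* of length $m$ is a sequence $H(0),\dots,H(m-1)$ of subsets of $\mathrm{Sub}$. These sets must contain the same proposition letters and obey the Boolean truth clauses. Each must contain $C\psi\in\mathrm{Sub}$ iff it contains all $\Box_i(\psi\land C\psi)$.

- $H$ is *live* at $t$ if $\varphi\in H(t')$ for all $t'<t$.
- Its *$i$-profile* is the sequence β, where $\beta(t)$ consists of the formulas $\Box_i\psi$ in $H(t)$.
- $H'$ *respects* β if $\psi\in H'(t)$ whenever $\Box_i\psi\in\beta(t)$ and $H'$ is live at $t$.
- A *demand* of β is a pair $(t,\Box_i\psi)$ with $\Box_i\psi\in\mathrm{Sub}\setminus\beta(t)$. A history $H'$ *meets* it if $H'$ is live at $t$ and $\psi\notin H'(t)$.

The *true history* of a state lists the members of $\mathrm{Sub}$ true there at each time.

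**Lemma 4 (Labelling).** Label the states $w$ of a model by histories $H_w$ of length $m$ that agree with the valuation. These are the true histories iff the following hold for all $w$ and $i$.

1. The labels of the states in $R_i(w)$ respect the $i$-profile of $H_w$.
2. Each demand of this profile is met by one of those labels.
3. If $C\psi\in\mathrm{Sub}\setminus H_w(t)$, there is a nonempty path from $w$ whose labels after the first are live at $t$ and whose last label lacks ψ at $t$.

*Proof.* True histories clearly have these properties. For the converse, use induction on $t$ and, within it, on formulas. By the outer hypothesis, a label is live at $t$ iff its state is. Conditions (1) and (2) then give the case of $\Box_i\psi$.

If $C\psi\in H_w(t)$, then (1) puts ψ and $C\psi$ into the label at $t$ of each live successor. Repeating this along paths shows that $C\psi$ is true. If $C\psi\notin H_w(t)$, then (3) shows that it is false. ∎

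**Definition 7 (Tree models).** For KD45, fix a state $*$ at which all letters are false, with $R_i(*)=\{*\}$ for all $i$.

- The only *$i$-cluster of height 0* is $\{*\}$.
- An *$i$-cluster of height at most $h+1$* is either $\{*\}$ or a nonempty set $Q$ of new states. In the latter case, each $v\in Q$ has $R_i(v)=Q$, and $R_j(v)$ is a $j$-cluster of height at most $h$ for each $j\ne i$.
- A *tree model of height $h$* has a new root $w$ such that each $R_i(w)$ is an $i$-cluster of height at most $h$.

For K45, we also allow $Q$ to be empty.

For S5, start with a root at level 0. Let $v$ have level less than $h$, and let $i$ be any agent other than the one through which $v$ was introduced. The $i$-class of $v$ consists of $v$ and a set of new states of the next level, introduced through $i$. All remaining classes are singletons.

Tree models belong to their respective classes. The KD45 construction is a variant of the unravelling in Yamada (2026a).

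**Lemma 5 (Recognition without common knowledge).** Let $\varphi\in\mathcal L$ have depth at most $d\ge1$. In each of K45, KD45, and S5:

1. Every word of length $n$ in $\operatorname{Pref}(\operatorname{Spec}(\varphi))$ begins the pattern at the root of a tree model of height $dn$.
2. Given σ and $h\le d|\sigma|$, a challenge automaton can test with $O(|\sigma|)$ challenges whether σ begins the pattern at the root of a tree model of height $h$.

In particular, $\operatorname{Pref}(\operatorname{Spec}(\varphi))\in\mathsf{LC}$.

*Proof.* (1) Unravel a pointed model to height $h=dn$. That is, fill each new cluster or class with copies of the corresponding successors in the original model. By induction on formulas, a copy $l$ levels below the root agrees with its original on formulas of depth at most $h-l$. Now apply Lemma 1(2).

(2) Use histories of length $|\sigma|$. Each takes linear space and has linearly many demands.

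**KD45 and K45.** The true $i$-profile of a state depends only on the $i$-cluster it sees and the clusters below it. Call β *$(i,h)$-realizable* if it arises from an $i$-cluster of height at most $h$. The profile arising from $\{*\}$ is constant from time 1, so the automaton can write it down.

Call $H$ a *candidate* for $(\beta,i,h)$ if it has $i$-profile β, respects β, and has a $(j,h)$-realizable $j$-profile for every $j\ne i$. We claim that β is $(i,h+1)$-realizable iff it arises from $\{*\}$ or the following holds:

> Every demand of β is met by a candidate and, in KD45, at least one candidate exists.

For necessity, take the true histories of the members of the cluster. For sufficiency, form a cluster with one state for each chosen candidate, and attach clusters realizing their other profiles. Label the attached states by their true histories and apply Lemma 4.

The automaton guesses a root history matching σ and lets the opponent choose an agent. It then follows this recursion. Unless it recognizes the profile of $\{*\}$, it lets the opponent choose a demand, or ask for an arbitrary candidate in KD45. It guesses $H$, checks the local conditions, and lets the opponent choose $j$. Only constantly many histories and the height are stored. Each level takes constantly many challenges.

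**S5.** Call $(H,i)$ *$h$-completable* if $H$ respects its own $i$-profile β and each demand of β is met either by $H$ or, when $h>0$, by a history $H'$ such that:

- $H'$ has $i$-profile β and respects it;
- $(H',j)$ is $(h-1)$-completable for all $j\ne i$.

By Lemma 4, $H$ is the true history of the root of a tree model of height $h$ iff every $(H,i)$ is $h$-completable. The automaton follows this recursion in the same way. ∎

**Lemma 6 (Recognition with common knowledge).** In KD45 and S5, $\operatorname{Pref}(\operatorname{Spec}(\varphi))\in\mathsf E$ for every $\varphi\in\mathcal L_C$.

*Proof.* Take as states all histories of length $m$. For S5, keep only those that respect all their own profiles. Put $HR_iH'$ iff $H'$ has the same $i$-profile as $H$ and respects it. These relations are transitive and Euclidean, and they are reflexive in the S5 case.

Repeatedly delete histories that violate Lemma 4(2) or (3), or that have no successor for some agent. True histories from a model of the class are never deleted, since their witnesses are again true histories. By Lemma 4, each survivor is its own true history in the remaining model. So the survivors give exactly the prefixes of length $m$ of patterns. The procedure takes time $2^{O(m)}$. ∎

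### 4.2 Settling lemmas

**Lemma 7 (Linear settling).** Let $\varphi\in\mathcal L$ and $N=2^{|\mathrm{Sub}|}$. In a KD45 tree model, the live part of a cluster of height at most $h$ is constant from time $Nh+1$. Consequently, $\operatorname{Spec}(\varphi)$ and $\operatorname{Lie}(\varphi)$ are feasible in KD45.

*Proof.* The first claim holds for $\{*\}$. Let $Q$ be another $i$-cluster of height at most $h+1$. By induction, the live parts of all clusters below $Q$ are constant from time $T=Nh+1$. From then on, the formulas $\Box_j\psi$ with $j\ne i$ have constant truth values at each $v\in Q$.

Partition $Q$ according to the values of those formulas and of the letters in $\mathrm{Sub}$. There are at most $N$ parts. At any time $t\ge T$, states in the same part agree on φ, since they also agree on $i$-local formulas. So each further step either removes all remaining live states of some part, or changes nothing in or below $Q$. In the second case nothing changes there again. Hence the live part is constant from time $T+N$.

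Let $d\ge1$ bound the depth of φ and put $\kappa=Nd+2$. Let $D$ consist of the words of length $\kappa n$, for $n\ge1$, that begin the pattern at the root of a tree model of height $dn$. Such a pattern is constant from time $Ndn+1\le\kappa n-1$, which gives (F1). Lemma 5 gives (F2) and $D\in\mathsf{LC}$.

The spectrum is closed by Lemma 1(2) and the compactness of KD45. For the lie spectrum, keep the words of $D$ that begin with 0. ∎

The next proof uses the last-failure argument behind the nonexistence lemmas of Yamada (2026a).

**Lemma 8 (Simple lies).** In KD45, every nonempty lie spectrum of an $\mathcal L$-formula contains $0^\omega$ or $01^\omega$.

*Proof.* Take a tree model whose root initially falsifies φ. If no state of any cluster ever falsifies φ, no arrow is deleted, and the root has pattern $0^\omega$.

Otherwise, choose a cluster $Q$ of least height in which φ is false somewhere at some time. By Lemma 7, there is a last time $t$ at which a live state $v\in Q$ falsifies φ. The submodel of $M_t$ generated by $v$ is serial, because $v$ is live and the lower clusters are intact. So it is a KD45 model. It no longer changes after one announcement, and hence $v$ has pattern $0^\omega$ or $01^\omega$ in it. ∎

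### 4.3 Existence lemmas

We turn an automaton into a game on words, check strategies for that game in a network, and simulate the network by announcements.

#### 4.3.1 Word games

**Definition 8.** A *word game* over Σ consists of a finite alphabet $\Delta\supseteq\Sigma$ and a regular language $R$ over $\Delta\times\{0,1\}\times\Delta$. Every word of $R$ must have exactly one 1 on its middle track. Write $R(u,p,u')$ if $R$ contains the word with outer tracks $u,u'$ and with its 1 at position $p$.

A *position* is a pair $(u,p)$ with $p<|u|$. Prover must move to some $u'$ with $R(u,p,u')$. Refuter then chooses $p'<|u|$, and play continues from $(u',p')$.

**Lemma 9 (Normal form).** For every $L\subseteq\Sigma^+$ in $\mathsf E$, there is a word game such that, for all $u\in\Sigma^+$ and $p<|u|$, Prover can keep moving forever from $(u,p)$ iff $u\in L$.

If $L\in\mathsf{LC}$, we can also choose $k_0\ge1$ so that Prover cannot guarantee $k_0|u|$ moves when $u\notin L$.

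*Proof.* Inputs of length 1 are handled by a table. For $n\ge2$, a word of length $n$ over a suitable alphabet can hold several configurations and a unary counter of size $O(n)$. Initializing, copying, decrementing, and performing one machine step are regular relations. Refuter makes a binary choice by choosing $p=0$ or $p>0$. Prover's first move initializes the game and ignores $p$. There is also an idle word, from which she can move forever.

If $L\in\mathsf E$, its complement is accepted by an alternating linear bounded automaton with binary branching. Refuter makes its existential choices and Prover its universal choices. Prover is stuck at accepting configurations and goes idle at rejecting ones.

If $L\in\mathsf{LC}$, Prover maintains the claim that acceptance can be forced from a configuration $I$. She names a configuration $J$ that is accepting or in a challenge state, and asserts that it is reachable from $I$ without challenges. Refuter has two options.

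- He may concede reachability. If $J$ is accepting, the game goes idle. Otherwise he answers the challenge, and Prover's claim passes to the resulting configuration.
- He may dispute it. Prover must then show that $J$ is reachable in at most $2^m$ steps, where $m=O(n)$ and $2^m$ bounds the number of configurations. As in Savitch (1970), she names a midpoint, he selects a half, and $m$ decreases. At $m=0$ she goes idle if her assertion is true and is stuck otherwise.

If $u\in L$, Prover can keep her claims true. If $u\notin L$, Refuter can keep them false. A play has $O(n)$ concessions and at most one dispute, so she is then stuck after $O(n)$ moves. ∎

Depth-first search of this game also shows that $\mathsf{LC}\subseteq\mathsf{DSPACE}(n^2)$.

#### 4.3.2 Networks

**Definition 9.** Fix a finite set of *flags*. A *network* is a directed graph whose vertices, called *cells*, carry sets of flags. *Network formulas* are modal formulas with the flags as letters and with $\Box$ ranging over children.

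A *rule* assigns a network formula $\delta_f$ to each flag $f$. One step simultaneously removes each $f$ from all cells satisfying $\delta_f$. A flag with $\delta_f=\bot$ is *static*.

Rules are the deflationary form of the simultaneous inductions of Dawar et al. (2004). Substituting $f\land\lnot\delta_f$ for every $f$ in θ gives a formula saying that θ will hold after one step. Hence formulas can look ahead any fixed number of steps, and any fixed sequence of rules can be composed into one rule.

**Lemma 10 (Look-ahead).** Let $L\subseteq\Sigma^+$ be in $\mathsf{LC}$ and let $K\ge1$. There are a rule and network formulas $\mathit{start}$, $\mathit{wait}$, $\mathit{ok}$, and $\lambda_e$ $(e\in\Sigma)$ as follows. Every cell always satisfies exactly one $\lambda_e$, and so has a *stream* $s\in\Sigma^\omega$, where $\lambda_{s(t)}$ holds at time $t$.

1. In any network, suppose that a cell $z$ with stream $s$ satisfies $\mathit{start}$ at time 0. Then it never satisfies $\mathit{wait}$. If it satisfies $\mathit{ok}$ at time $t$, then $s|K(t+1)\in L$.
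2. Suppose that all nonempty prefixes of $s\in\Sigma^\omega$ lie in $L$, and let $r\ge0$. There is a tree network all of whose cells always satisfy $\mathit{ok}$. Its root satisfies $\mathit{wait}$ exactly before time $r$, $\mathit{start}$ at time $r$, and $\lambda_{s(t)}$ at each time $r+t$.

For $L\in\mathsf E$ the same holds, provided that in (1) $\mathit{ok}$ holds at time $t$ at $z$ and at all cells reachable from it.

*Proof.* Take the game of Lemma 9, with $k_0=1$ in the case of $\mathsf E$, and a deterministic finite automaton for $R$. Let Γ consist of a blank and the quadruples $(\alpha,\mu,\alpha',q)$, where $(\alpha,\mu,\alpha')\in\Delta\times\{0,1\}\times\Delta$ and $q$ is a state of that automaton.

**The rule.** The static flags are $\mathsf{root}$, $\mathsf{game}$, $\mathsf{clock}$, and the letters of the disjoint alphabets Σ and Γ. A child is *proper* if it lacks $\mathsf{clock}$, and $\boxdot$ is the box over proper children. A *game child* is a proper child with $\mathsf{game}$.

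There are five other flags. Put $\mathit{wait}=\Diamond\mathsf{tick}$, and define *small steps* by
$$\begin{gathered}\delta_{\mathsf{tick}}=\Box\lnot\mathsf{tick},\qquad\delta_{\mathsf{fast}}=\boxdot\lnot\mathsf{fast},\qquad\delta_{\mathsf{slow}}=\boxdot\lnot\mathsf{slow},\\ \delta_{\mathsf{new}}=\lnot\mathit{wait},\qquad\delta_{\mathsf{good}}=\lnot\gamma\lor\lnot\boxdot\mathsf{good},\end{gathered}$$
where γ is given below.

Let $k=(k_0+3)K$. One step of our rule consists of $k$ small steps, except that $\mathsf{slow}$ is updated only in the last of them. We count small steps in *moments*, so time $t$ is moment $kt$. Thus $\mathsf{fast}$ and $\mathsf{slow}$ follow the same law at different speeds.

Put $\mathit{start}=\mathsf{root}\land\mathsf{new}\land\lnot\mathit{wait}$, and let $\mathit{ok}$ say that $\mathsf{good}$ will hold after one full step.

Order both alphabets. A cell *shows* the least $e\in\Sigma$ such that some proper child satisfies $e\land\mathsf{fast}\land\boxdot\lnot\mathsf{fast}$. If there is no such $e$, it shows a fixed default letter. It shows a letter of Γ in the same way. Define $\lambda_e$ like "shows $e\in\Sigma$", with $\mathsf{slow}$ in place of $\mathsf{fast}$.

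The letter shown at the next moment is expressible using only $\delta_{\mathsf{fast}}$. So the following conditions form a network formula γ. They are imposed only on cells that are not waiting.

- **(C0)** A cell with $\mathsf{new}$ satisfies $\mathsf{fast}\leftrightarrow\mathsf{slow}$. Its proper children have $\mathsf{new}$ and are not waiting.
- **(C1)** If a $\mathsf{root}$ cell shows $e\in\Sigma$, each of its game children shows a blank or a quadruple with first component $e$.
- **(C2)** A $\mathsf{root}$ cell has a game child that shows a quadruple now and a blank next.
- **(C3)** A $\mathsf{game}$ cell with $\mathsf{new}$ shows a quadruple containing the initial automaton state. At a $\mathsf{game}$ cell, a blank is followed by a blank. If the cell shows $(\alpha,\mu,\alpha',q)$ and the automaton goes from $q$ to $q'$ on $(\alpha,\mu,\alpha')$, then either the next letter is a quadruple containing $q'$, or it is blank and $q'$ is accepting.
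- **(C4)** If a $\mathsf{game}$ cell shows a blank, so do its game children. If it shows $(\alpha,\mu,\alpha',q)$, they all show quadruples with first component $\alpha'$, and at least one of these has second component 1.

**Proof of (1).** Since $\mathsf{tick}$ flags only disappear, a cell that is not waiting never waits again. Put $n=K(t+1)$ and $T=k(t+1)=(k_0+3)n$. Then $z$ has $\mathsf{good}$ at moment $T$.

Measure distance from $z$ along proper children. By induction on $l\le T$, a cell at distance $l$ has $\mathsf{good}$ at moment $T-l$. It therefore satisfies γ at all moments before $T-l$. By (C0), every cell at distance less than $T$ initially has $\mathsf{new}$, never waits, and initially satisfies $\mathsf{fast}\leftrightarrow\mathsf{slow}$.

The letter of Σ shown by $z$ at moment τ depends only on static flags and on the initial $\mathsf{fast}$ flags within distance $\tau+2$. The letter $s(\tau)$ is the same function of the static and initial $\mathsf{slow}$ flags. Since $n+1<T$, the first $n$ letters shown by $z$ form $s|n$.

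Call a $\mathsf{game}$ cell an *$n$-cell* if it shows quadruples at moments $0,\dots,n-1$ and a blank at moment $n$. All cells within distance $k_0n$ satisfy γ up to moment $n$. By (C2) at moment $n-1$ and (C3), some game child of $z$ is an $n$-cell. Its first track is $s|n$ by (C1).

Now take any $n$-cell within distance $k_0n$. By (C3), its tracks form a legal move $R(u,p,u')$. By (C4), its game children are $n$-cells with first track $u'$, and for every $p'<n$ one of them has a 1 at position $p'$. Following these cells, Prover makes $k_0n$ moves from a position $(s|n,p)$ whatever Refuter does. Hence $s|n\in L$.

In the case of $\mathsf E$, all reachable cells have $\mathsf{good}$ at moment $T$. The argument then applies at every distance, and Prover can move forever.

**Proof of (2).** Start with a $\mathsf{root}$ cell, which is to show $s$. For each $n\ge1$, fix a strategy with which Prover moves forever from $(s|n,0)$. Attach the tree of this strategy to the root, with one $\mathsf{game}$ cell for each occurrence of a move of Prover. That cell is to show the move together with the run of the finite automaton, followed by blanks.

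We supply the letters by paths that shrink from their far ends, as in Ågotnes et al. (2018, Proposition 7). If letter number τ of a cell is to be $e$, attach to it a path of $kr+\tau+1$ cells with $\mathsf{fast}$. Give the first $r+\tau+1$ of them $\mathsf{slow}$, and give the first one the flag $e$.

Next give every cell constructed so far the flag $\mathsf{new}$, and attach to it a path of $kr$ cells with $\mathsf{clock}$ and $\mathsf{tick}$. Finally give all cells $\mathsf{good}$.

Every cell without $\mathsf{clock}$ waits exactly before moment $kr$ and loses $\mathsf{new}$ immediately after that moment. At moment $kr$, both $\mathsf{fast}$ and $\mathsf{slow}$ remain on exactly the first $\tau+1$ cells of each letter path, so (C0) holds. The path supplies its letter through $\mathsf{fast}$ at moment $kr+\tau$ and through $\mathsf{slow}$ at time $r+\tau$. Conditions (C1)–(C4) hold by construction. Hence $\mathsf{good}$ is never removed. ∎

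#### 4.3.3 From networks to announcements

We represent directed edges by alternating two agents, a standard device also used by Ågotnes et al. (2018, Proposition 8). Write $\bar a=b$ and $\bar b=a$.

Fix a rule and a finite set of *switches*. The *types* are $\mathsf{obs}$, $\mathsf{anchor}$, the switches, and $\mathsf{link}_i$ and $(i,f)$ for $i\in\{a,b\}$ and flags $f$. Give each type a proposition letter. A state has a type if that letter is the only one of these letters true there. We use the name of a type for the Boolean formula expressing this. States of type $\mathsf{obs}$ are *observers*.

Translate each network formula θ into an $i$-local formula $\theta^i$, commuting with the connectives and putting
$$f^i=\Diamond_i(i,f),\qquad(\Box\theta)^i=\Box_i(\mathsf{link}_i\to\theta^{\bar\imath}).$$

A model $M$ determines a network $\mathcal N(M)$ with cells $(w,i)$ for $w\in W$ and $i\in\{a,b\}$. The cell $(w,i)$ carries $f$ iff $M,w\models f^i$. Its children are the cells $(v,\bar\imath)$ with $v\in R_i(w)$ of type $\mathsf{link}_i$. By induction, θ holds at $(w,i)$ iff $M,w\models\theta^i$.

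Choose $c\in\{0,1\}$, an $a$-local formula $\mathit{out}$, and an $a$-local formula $\varepsilon_h$ for each switch $h$. Put
$$\operatorname{keep}(\psi,\chi)=\begin{cases}\psi\land\lnot\chi&\text{if }c=0,\\ \lnot(\psi\land\chi)&\text{if }c=1,\end{cases}$$
and define
$$\varphi=(\mathsf{obs}\to\mathit{out})\land\bigwedge_{i,f}\bigl((i,f)\to\operatorname{keep}(f^i,\delta_f^i)\bigr)\land\bigwedge_h\bigl(h\to\operatorname{keep}(\Diamond_ah,\varepsilon_h)\bigr).\tag{$\dagger$}$$

**Lemma 11 (Simulation).** Let φ be as in $(\dagger)$.

1. If $M$ is a K45 model, $\mathcal N(M|\varphi)$ arises from $\mathcal N(M)$ by one step of the rule. Also, $M|\varphi,w\models\Diamond_ah$ iff $M,w\models\Diamond_ah\land\lnot\varepsilon_h$.
2. In a K45 model, every state other than an observer has its pattern in $1^*0c^\omega\cup\{1^\omega\}$.
3. For every tree network, there are an S5 model $M$ and an observer $w$ satisfying all $\Diamond_ah$ such that the part of $\mathcal N(M)$ generated by $(w,a)$ is a copy of the tree. This part contains $(v,\bar\imath)$ for every state $v$ of type $\mathsf{link}_i$.

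*Proof.* (1) Links always satisfy φ, so the edges of the network persist. Let $v\in R_i(w)$ have type $(i,f)$. By Lemma 1, $v$ satisfies $f^i$ and agrees with $w$ on $\delta_f^i$. For either value of $c$, it therefore falsifies φ iff $\delta_f$ holds at $(w,i)$. Switches are treated in the same way.

(2) Let $v$ have type $(i,f)$. If $c=0$, it satisfies φ at time $t$ iff $(v,i)$ carries $f$ at time $t+1$. If $c=1$, it falsifies φ exactly at the step, if any, in which $(v,i)$ loses $f$. Switches behave likewise. All remaining non-observers always satisfy φ.

(3) Represent cells of even depth by $a$-classes and cells of odd depth by $b$-classes. Put a state of type $(i,f)$ into the $i$-class of a cell for each flag $f$ it carries. For each child, add a state of type $\mathsf{link}_i$ that belongs both to this class and to the child's class. Add an observer and one state of each switch type to the root's class. Let all other classes be singletons. ∎

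**Lemma 12 (Existence in KD45 and S5).** Let $X$ be feasible and $c\in\{0,1\}$.

1. If $0c^\omega\in X\subseteq0\{0,1\}^\omega$, then in each of KD45 and S5, $X$ is the lie spectrum of an $\mathcal L$-formula.
2. If $1^*0c^\omega\subseteq X$, then in KD45, $X$ is the spectrum of an $\mathcal L$-formula.

If $X$ is $\mathsf E$-feasible, the same holds with $\mathcal L_C$.

*Proof.* Take $D$ and κ from Definition 5, and put $n_j=\kappa^j$. The stream will carry the intended pattern together with spare endings, to be used if a check fails.

**The stream.** Let $\Sigma=\{0,1\}^3$, and call its tracks *main*, *spare*, and *end*. For a word $u$ of length at least $n_{j+1}$, let $\sigma_j(u)$ be its main track on $[0,n_j)$ followed by its spare track on $[n_j,n_{j+1})$. Let $L$ consist of the nonempty words $u$ such that:

- the end track is 1 exactly at the positions $n_j-1$;
- $\sigma_j(u)\in D$ whenever $n_{j+1}\le|u|$.

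If $D\in\mathsf{LC}$, then $L\in\mathsf{LC}$: check the end track, let the opponent choose $j$, and run the automaton for $D$. Likewise, $L\in\mathsf E$ if $D\in\mathsf E$.

Apply Lemma 10 with $K=\kappa^2$, and add a flag $\mathsf{once}$ with $\delta_{\mathsf{once}}=\top$. In the case of $\mathsf{LC}$, put $\mathit{OK}=\mathit{ok}^a$. In the case of $\mathsf E$, put
$$\mathit{OK}=\mathit{ok}^a\land\Box_a(\chi\land C\chi),\qquad\chi=(\mathsf{link}_a\to\mathit{ok}^b)\land(\mathsf{link}_b\to\mathit{ok}^a).$$
Links are always live. So in the second case, $\mathit{OK}$ at $w$ implies $\mathit{ok}$ at every cell reachable from $(w,a)$.

**Recognizing time 0.** For KD45, put
$$Z=\Box_a(\mathsf{anchor}\to\Diamond_b\top),\qquad U=\Diamond_a\mathsf{anchor}\land\Box_a(\mathsf{anchor}\to\Box_b(b,\mathsf{once})).$$
By seriality, $Z$ holds at time 0. If $U$ also holds then, $Z$ fails at all later times. Indeed, anchors stay live, while their $b$-successors of type $(b,\mathsf{once})$ falsify $(\dagger)$ at once.

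For S5, put $Z=\Diamond_a\mathsf{obs}$ and $U=\top$. By reflexivity, $Z$ holds at every observer at time 0. If that observer falsifies $(\dagger)$ at time 0, so do all observers in its $a$-class, since $\mathit{out}$ is $a$-local. In that case $Z$ fails there at all later times.

**The formula.** Use switches $h_0,\dots,h_4$. The *mode* at a state is the least $l$ such that $\Diamond_ah_l$ holds, or 5 if there is none. Put
$$\mathit{Ready}=U\land\mathit{start}^a\land\mathit{OK}\land\bigwedge_l\Diamond_ah_l.$$

If $Z\land\lnot\mathit{Ready}$ holds at $w$, the output is 1 and the next mode is 5. Otherwise they are given by the table, where $(m,m',e)$ is the current letter of the stream of $(w,a)$.

| Mode | Output | Next mode |
|---|---|---|
| 0 (normal) | $m$ | 0 if $\mathit{OK}$; otherwise 1 if $e=0$ and 2 if $e=1$ |
| 1 (finish the block) | $m$ | 1 if $e=0$; 2 if $e=1$ |
| 2 (spare ending) | $m'$ | 2 if $e=0$; $3+m'$ if $e=1$ |
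| 3 | 0 | 3 |
| 4 | 1 | 4 |
| 5 | 1 | 5 |

Let $\mathit{out}$ say that the output is 1, and let $\varepsilon_{h_l}$ say that the next mode exceeds $l$. These formulas are $a$-local. Define φ by $(\dagger)$. Since modes never decrease, Lemma 11(1) shows that the mode evolves as prescribed whenever all switches are initially present.

**Every observer has its pattern in $X\cup\{1^\omega\}$.** Let $w$ be an observer in any model of the class, and let $s$ be the stream of $(w,a)$. If $\mathit{Ready}$ fails at time 0, the output is 1 and all switches are removed. The pattern is then $1^\omega$.

Suppose that $\mathit{Ready}$ holds at time 0. By Lemma 10(1), $s|\kappa^2\in L$, so the first output is the first digit of a member of $X$. In the S5 case this digit is 0. In both classes, therefore, $Z$ never holds again, and the table applies at all times.

If $\mathit{OK}$ always holds, the pattern is the main track of $s$. For every $j$, it agrees with $\sigma_j(s)^\infty\in X$ on its first $n_j$ digits. It belongs to $X$ because $X$ is closed.

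Otherwise, let $t\ge1$ be the first time at which $\mathit{OK}$ fails, and choose $j$ with $n_{j-1}\le t<n_j$. Since $\mathit{OK}$ held at time $t-1$, we have $s|\kappa^2t\in L$, and $\kappa^2t\ge n_{j+1}$. So the end track is correct on $[0,n_{j+1})$ and $\sigma_j(s)\in D$. By the table, the output follows the main track on $[0,n_j)$, follows the spare track on $[n_j,n_{j+1})$, and then repeats its last digit. The pattern is $\sigma_j(s)^\infty$, which lies in $X$ by (F1).

**Every $x\in X$ occurs.** By (F2), choose for each $j$ a word of length $n_{j+1}$ in $D$ that begins with $x|n_j$. These words supply the spare track of a stream with main track $x$, all of whose nonempty prefixes lie in $L$. Apply Lemma 10(2) with $r=0$, and then Lemma 11(3).

For KD45, also add an anchor to the root's $a$-class. Its only $b$-successor is a new state of type $(b,\mathsf{once})$. All unspecified successor sets of these two states are reflexive singletons. The result is a KD45 model.

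In both cases, the observer satisfies $\mathit{Ready}$ at time 0 and $\mathit{OK}$ at all times. Its pattern is $x$.

**The other states.** By Lemma 11(2), the only pattern beginning with 0 that they can contribute is $0c^\omega$. This proves (1). Under the hypothesis of (2), closedness gives $1^\omega\in X$, so all patterns lie in $X$. ∎

In K45 an initial model may itself be the result of earlier announcements, so time 0 cannot be recognized. We start a new check at every time instead.

**Lemma 13 (Existence in K45).** Let $X$ be closed, abortable, and shift-invariant, with $1^\omega\in X$ and $\operatorname{Pref}(X)\in\mathsf{LC}$. Then $X$ is the spectrum of an $\mathcal L$-formula in K45.

*Proof.* The hypotheses give $1^*0^\omega\subseteq X$. Apply Lemma 10 with $L=\operatorname{Pref}(X)$ and $K=1$. Put
$$\theta_e=\Box(\lnot\mathit{wait}\to\lambda_e),\qquad\eta=\Diamond\mathit{start}\land\Box\mathit{ok}\land(\theta_0\lor\theta_1).$$
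Use $(\dagger)$ with $c=0$, one switch $h$, $\varepsilon_h=\lnot\eta^a$, and $\mathit{out}=\Diamond_ah\land\eta^a\land\theta_1^a$. By Lemma 11(2), non-observers have their patterns in $X$.

Let $w$ be an observer, and let $T\le\infty$ be the first time at which $\Diamond_ah\land\eta^a$ fails there. The output is 0 from time $T$ on. If $T=0$, the pattern is $0^\omega\in X$.

Otherwise, some child of $(w,a)$ satisfies $\mathit{start}$ at time 0. This child never waits, and it satisfies $\mathit{ok}$ before time $T$. For $t<T$, the output therefore follows its stream $s$, and $s|(t+1)\in\operatorname{Pref}(X)$. The pattern lies in $X$ by abortability if $T$ is finite, and by closedness otherwise.

Conversely, let $x\in X$. For every $r\ge0$, apply Lemma 10(2) to $x(r)x(r+1)\cdots$ with delay $r$. Join all these trees under a new root. At each time $t$, one child starts, all children satisfy $\mathit{ok}$, and all children that are not waiting satisfy $\lambda_{x(t)}$. Lemma 11(3) now gives an observer with pattern $x$. ∎

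## 5 Discussion

**Interpretation of the results.** For KD45 with at least two agents, Theorem 2 contains Yamada's classification of the sequences beginning with 0. Every nonempty lie spectrum contains $0^\omega$ or $01^\omega$, so only these sequences and their prefixes can be non-trivially valid. The feasible sets $\{0^\omega,0^k1^\omega\}$ and $\{01^\omega,01^k0^\omega\}$ separate the prefixes.

The shortness of that list thus comes from one unavoidable pattern. The remaining patterns are limited only by feasibility. In particular, a lie may follow very complicated laws, but after $n$ announcements it cannot guarantee a change of truth value more than $O(n)$ steps ahead.

**Corollary 14 (Lifetimes of true lies).** Let $A\subseteq\{1,2,\dots\}$. In each of KD45 and S5 with $|G|\ge2$, some true lie in $\mathcal L$ is $01^n0$-satisfiable exactly for $n\in A$ iff $\{1^n:n\in A\}\in\mathsf{LC}$. For $\mathcal L_C$, the class is $\mathsf E$.

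*Proof.* Necessity follows from Lemmas 5 and 6. For sufficiency, apply Lemma 12(1) to $\{01^\omega\}\cup\{01^n0^\omega:n\in A\}$. Take $\kappa=2$, and let $D$ consist of the words $01^m$ and $01^n0^m$ with $n\in A$ and $m\ge1$. ∎

The primes form such a set, which settles the first example of the introduction.

Ågotnes et al. call a sequence *unstable* if it is not eventually constant. A set is *effectively closed* if it consists of the sequences with no prefix in some computably enumerable set of forbidden words.

**Corollary 15 (Unstable patterns).** In KD45 with $|G|\ge2$, the sets of unstable patterns of $\mathcal L$-formulas are exactly the sets of unstable members of effectively closed sets.

*Proof.* Spectra are effectively closed by Lemmas 5 and 7. Conversely, given an effectively closed set $P$, let $T$ consist of the words σ with no prefix forbidden within $|\sigma|$ steps of the enumeration. Then $T$ is prefix-closed and decidable in linear space, and its infinite paths form $P$. Put
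$$X=P\cup T0^\omega\cup1^*0^\omega\cup\{1^\omega\}.$$
This set is closed and abortable, and it has the same unstable members as $P$. Its prefixes are the words in $T0^*\cup1^*0^*$. Apply Example 2 and Theorem 2(2). ∎

There are nonempty effectively closed sets without computable members (see Jockusch & Soare, 1972). Hence some formula can change its truth value infinitely often, but never does so along a computable sequence.

**Common knowledge.** Without common knowledge, a fault at distance $l$ takes about $l$ small steps to be noticed. This is why only linearly many rounds of a game can be checked. Common knowledge reports faults at all distances at once.

**Corollary 16.** In each of KD45 and S5 with $|G|\ge2$, the languages $\mathcal L$ and $\mathcal L_C$ have the same closed abortable lie spectra iff $\mathsf{LC}=\mathsf E$. In particular, they differ unless $\mathsf{PSPACE}=\mathsf{EXPTIME}$.

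*Proof.* If $\mathsf{LC}=\mathsf E$, use Theorem 3. Conversely, let $L\in\mathsf E$, coded in binary. Write $\hat u$ for the result of inserting 0 before each digit of $u$. The set
$$X=\{0\hat x:x\in\{0,1\}^\omega\}\cup\{0\hat u10^\omega:u\in L\}$$
is closed and abortable, and $\operatorname{Pref}(X)\in\mathsf E$. So it is the lie spectrum of an $\mathcal L_C$-formula. If it is also that of an $\mathcal L$-formula, then $\operatorname{Pref}(X)\in\mathsf{LC}$, and hence $L\in\mathsf{LC}$. The last claim follows from $\mathsf{LC}\subseteq\mathsf{DSPACE}(n^2)$ by padding. ∎

**Future work.** Three cases without common knowledge remain unclassified.

- In S5, we have not characterized the lie spectra that are not abortable. Lemma 12 gives a sufficient condition, but the proof of linear settling fails because information travels both ways along S5 arrows.
- In K45, we have treated only abortable spectra containing $1^\omega$.
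- In KD45, we have not characterized the full spectra that include neither $1^*0^\omega$ nor $1^*01^\omega$.

With common knowledge, compactness is unavailable, and our classification covers only closed abortable lie spectra.
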